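# Optimal rates for determining the multiplier of a monotone variational inequality with one smooth constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size of the two-subgradient extragradient algorithm of Ma and Wang is restricted by the Lagrange multiplier $\eta$ of the problem. We ask how accurately $\eta$ can be determined from $N$ evaluations of a normalized monotone Lipschitz mapping. The feasible set is a bounded level set, with a Slater point, of a convex function with Lipschitz gradient. We show that the median of the multipliers of the algorithm's own half-space projections has error $O(\log N/N)$ on strongly convex sets and $O(N^{-1/(p-1)})$ on $p$-uniformly convex sets, $p>2$. In infinite dimension, no deterministic algorithm improves the first rate on any such feasible set, or the second on a set with a boundary point that is flat of order $p$. For gradient mappings, the corresponding optimal rates are $(\log N/N)^2$ and $N^{-p/(p-1)}$. If the boundary contains a two-dimensional disc, then even in $\mathbb R^3$ no randomized algorithm with a fixed evaluation budget can reliably distinguish $\eta=0$ from a fixed positive value for all monotone mappings.

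**Keywords:** Variational inequality; Lagrange multiplier; Subgradient extragradient algorithm; Oracle complexity; Uniformly convex set

## 1 Introduction

Let $C=\{x\in H\mid c(x)\le 0\}$ be a level set of a differentiable convex function on a real Hilbert space $H$, and let $f:H\to H$ be monotone and Lipschitz continuous. The problem $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge 0,\qquad \forall x\in C. \tag{1.1}$$

If $c$ takes a negative value, then $x^*\in C$ solves (1.1) exactly when there is a *multiplier* $\eta\ge0$ with

$$f(x^*)+\eta c'(x^*)=0,\qquad \eta\,c(x^*)=0. \tag{1.2}$$

The cases $\eta=0$ and $\eta>0$ form the alternative of He and Xu [6].

Censor, Gibali and Reich [4] proposed replacing both projections of the extragradient method by projections onto half-spaces; see also [5]. Ma and Wang [11] combined this idea with Tseng's correction [17] and a self-adaptive step size:

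$$y^k=P_{C_k}\big(x^k-\lambda_kf(x^k)\big),\qquad x^{k+1}=P_{C_k}\big(y^k-\lambda_k(f(y^k)-f(x^k))\big). \tag{1.3}$$

Here $C_k$ is obtained by linearizing $c$ at $x^k$. Their convergence theorem requires an initial step of at most $(1-\rho^2)/(2\eta K)$, where $K$ is a Lipschitz constant of $c'$ and $\rho\in(0,1)$ is a parameter. They remark that $\eta$ is easy, or at least feasible, to determine [11, Remark 2.2].

The known complexity bounds do not decide this. With $N$ evaluations of $f$, the gap [13] and the residual in (1.2) [2] can be made $O(1/N)$. If $f$ is a gradient, the residual can be made $O(1/N^2)$ [9]. Recent methods for functional constraints [18, 19] measure gap and infeasibility, and the dual extraction method of [3] measures the dual objective. The closest work we know is that of Jia and Wang [7], who bound the multiplier error of the Lanczos method for a quadratic function on a ball. Their rate depends on a condition number involving the unknown multiplier. We know of no minimax bounds for the multiplier itself. This suggests two questions.

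**Question 1** *Does the iteration (1.3) reveal $\eta$, at a rate that is uniform in $f$?*

**Question 2** *How accurately can any algorithm determine $\eta$ from $N$ evaluations of $f$?*

We answer them for bounded $C$ under condition A1 of Sect. 2. The table gives the order of the least worst-case error of a deterministic algorithm. The upper bounds hold in every dimension, the lower bounds hold when $\dim H=\infty$, and the constants depend on $c$.

| Upper bound requires | Lower bound requires | Monotone $f$ | Gradient $f$ |
|---|---|---|---|
| $C$ strongly convex | nothing further | $\log N/N$ | $(\log N/N)^2$ |
| $C$ $p$-uniformly convex, $2<p<\infty$ | a boundary point flat of order $p$ | $N^{-1/(p-1)}$ | $N^{-p/(p-1)}$ |
| nothing further | a flat piece of boundary | $1$ | $1/N$ |

In each row there are sets that meet both requirements. The monotone rates in the first two rows are attained by (1.3) itself, followed by a median. The first row shows that, in infinite dimension, this one number is harder to approximate than the gap or the residual on every admissible set. The entry $1$ means that the worst-case error does not tend to zero, and we show that this already happens in $\mathbb R^3$.

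These results do not prevent the use of (1.3) on bounded sets. A safe step needs only an upper bound for $\eta$, and one evaluation gives such a bound (Lemma 2.1).

Section 2 contains the definitions and geometric estimates. Section 3 answers Question 1, and Sect. 4 treats gradients. The lower bounds are proved in Sect. 5, and Sect. 6 gives the finite-dimensional obstruction.

## 2 Preliminaries

The following condition is assumed throughout.

**A1:** *The function $c:H\to\mathbb R$ is convex and differentiable, $c'$ is $K$-Lipschitz continuous, $c(0)<0$, and $C$ has finite diameter $D$.*

Put $m=-c(0)/D$ and $\ell_x(y)=c(x)+\langle c'(x),y-x\rangle$. We use the standard inequalities [1]

$$\frac1{2K}\|c'(y)-c'(x)\|^2\le c(y)-\ell_x(y)\le\frac K2\|y-x\|^2. \tag{2.1}$$

We write $t_+=\max\{t,0\}$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$. The constant may depend on $c$ and its geometric data, and in Sect. 3 on the initial data of the algorithm. It never depends on $f$, $N$ or the accuracy $\varepsilon$.

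**Definition 2.1** Let $\mathcal F_1$ be the class of monotone $1$-Lipschitz mappings $f:H\to H$ with $\|f(0)\|\le1$. Let $\mathcal F_2$ consist of the gradients in $\mathcal F_1$. Let $\Lambda(f)$ be the set of multipliers of $VI(C,f)$, and put

$$E_N(\mathcal F_j)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_j}\operatorname{dist}\big(\mathcal A(f),\Lambda(f)\big).$$

Here $\mathcal A$ ranges over deterministic algorithms that know $c$ completely, evaluate $f$ exactly at no more than $N$ adaptively chosen points of $H$, and return a number.

Since $C$ is bounded, a solution exists and $\Lambda(f)\ne\emptyset$. Multiplying $f$ by a positive constant multiplies $\Lambda(f)$ by the same constant, so the normalization only fixes the scale.

**Definition 2.2** Let $2\le p<\infty$. The set $C$ is *$p$-uniformly convex* if there is $\gamma>0$ such that, for all $x,y\in C$, it contains the ball of radius $\gamma\|x-y\|^p$ about $(x+y)/2$. For $p=2$ it is called *strongly convex*.

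To describe the opposite property, fix $z\in\partial C$ and put $\nu_0=\|c'(z)\|$, $e=c'(z)/\nu_0$ and $W=e^\perp$. The implicit function theorem gives $r_0\in(0,1]$ and a function $h$ on $\{w\in W\mid\|w\|\le r_0\}$, with $h(0)=0$ and $h'(0)=0$, such that

$$\pi(w):=z+w-h(w)e\in\partial C,\qquad c'(\pi(w))=\nu(w)\big(e+h'(w)\big), \tag{2.2}$$

where $0.9\nu_0\le\nu(w)\le1.1\nu_0$. The second identity shows that $h'$ is Lipschitz continuous. Let $\omega(r)$ be its Lipschitz constant on $\|w\|\le r$.

**Definition 2.3** The point $z$ is *flat of order $p$* if $\omega(r)=O(r^{p-2})$ as $r\to0$. It is *flat of order $\infty$* if $\omega(r)=0$ for some $r>0$.

Every boundary point is flat of order $2$.

**Example 2.1** On $H=W\times\mathbb R$, let $c(w,s)=\varphi(\|w\|)+s^2-1$. First let $\varphi(t)=t^p$ on $[0,1]$, continued by its tangent line for $t>1$. Then A1 holds, and $C$ is $p$-uniformly convex by Clarkson's inequality. The point $(0,1)$ is flat of order $p$, since $h(w)=1-\sqrt{1-\|w\|^p}$. If instead $\varphi(t)=(t-1)_+^2$, then A1 holds and $(0,1)$ is flat of order $\infty$.

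**Lemma 2.1**

(a) *If $f\in\mathcal F_1$ and $\eta\in\Lambda(f)$, then $\eta\le\|f(0)\|/m\le1/m$.*

(b) *If $c(y)\ge0$, then $\|c'(y)\|\ge m$, and there is $\bar y\in\partial C$ with $\|y-\bar y\|\le c(y)/m$.*

(c) *If $C$ is $p$-uniformly convex, then for all $x\in H$, $z\in\partial C$ and $v\in C$,*

$$-\ell_x(v)\ge2m\gamma\|z-v\|^p-\frac K2\|z-x\|^2 .$$

*Proof* Part (a) is the usual Slater bound. By convexity, (1.2) and monotonicity,

$$-\eta c(0)\le\eta\langle c'(x^*),x^*\rangle=-\langle f(x^*),x^*\rangle\le-\langle f(0),x^*\rangle\le D\|f(0)\|.$$

Along each ray from the origin, $c$ is convex and passes from $c(0)$ to $0$ within distance $D$. Its slope from the crossing point onward is therefore at least $m$, which gives (b).

Before the crossing point, $c$ lies below its chord. Hence $c\le-m\operatorname{dist}(\cdot,\partial C)$ on $C$, and

$$\ell_x(z)+\ell_x(v)\le2c\big(\tfrac{z+v}2\big)\le-2m\gamma\|z-v\|^p .$$

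Since $\ell_x(z)\ge-\frac K2\|z-x\|^2$ by (2.1), part (c) follows. □

## 3 Convergence of the projection multipliers

Algorithm 1 is the iteration of [11, Algorithm 2], started from $\lambda_0$. The only additions are that it records the multiplier of the first projection and returns a median.

**Algorithm 1** Two-subgradient extragradient algorithm with median output

*Initialization:* Choose $x^0\in H$, $\rho,\delta\in(0,1)$ and $\lambda_0>0$.

*Step 1.* With $C_k=\{v\mid\ell_{x^k}(v)\le0\}$, compute $y^k$ and $x^{k+1}$ by (1.3).

*Step 2.* Put $\eta_k=0$ if $c'(x^k)=0$, and otherwise put

$$\eta_k=\frac{\big(c(x^k)-\lambda_k\langle c'(x^k),f(x^k)\rangle\big)_+}{\lambda_k\|c'(x^k)\|^2}.$$

*Step 3.* If $\lambda_k\|f(x^k)-f(y^k)\|\le\rho\|x^k-y^k\|$, call $k$ *regular* and put $\lambda_{k+1}=\lambda_k$. Otherwise put $\lambda_{k+1}=\delta\lambda_k$.

*Output:* After $N$ iterations, return a median $\hat\eta_N$ of $\eta_0,\dots,\eta_{N-1}$.

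The formula for the projection onto a half-space gives

$$x^k-y^k=\lambda_k\big(f(x^k)+\eta_kc'(x^k)\big),\qquad \eta_k\,\ell_{x^k}(y^k)=0. \tag{3.1}$$

This also holds if $c'(x^k)=0$, because then $C_k=H$. We impose the step restriction of [11].

**A2:** *$f\in\mathcal F_1$, the pair $(x^*,\eta)\in C\times[0,\infty)$ satisfies (1.2), and $2\lambda_0\eta K\le1-\rho^2$.*

By Lemma 2.1(a), the choice $\lambda_0=m(1-\rho^2)/(2K)$ is admissible for every $f\in\mathcal F_1$. Put

$$r_k=\|x^k-x^*\|,\quad s_k=\|x^k-y^k\|,\quad a_k=\tfrac K2s_k^2-\ell_{x^*}(y^k),\quad b_k=-\ell_{x^k}(x^*).$$

**Lemma 3.1** *Assume A1 and A2. Then $\lambda_k\gtrsim1$, the number of irregular indices is $\lesssim1$, $a_k,b_k\ge0$, and $s_k\lesssim r_k\lesssim1$. At every regular index,*

$$r_{k+1}^2\le r_k^2-\frac{1-\rho^2}2s_k^2-2\lambda_k(\eta a_k+\eta_kb_k). \tag{3.2}$$

*Proof* An irregular index has $\lambda_k>\rho$, which gives the first two claims. Write $x,y,\lambda$ for $x^k,y^k,\lambda_k$. Since $y\in C_k$, (2.1) gives

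$$\ell_{x^*}(y)\le c(y)\le\tfrac K2s_k^2, \tag{3.3}$$

so $a_k\ge0$. Also $b_k\ge-c(x^*)\ge0$, and in particular $x^*\in C_k$. By (1.2) and (3.1),

$$\langle f(x^*)+\eta_kc'(x),y-x^*\rangle=\eta a_k+\eta_kb_k-\tfrac{\eta K}2s_k^2. \tag{3.4}$$

Let $v=y-\lambda(f(y)-f(x))$, so that $x-v=\lambda(f(y)+\eta_kc'(x))$. Nonexpansiveness of $P_{C_k}$, monotonicity of $f$ and (3.4) yield

$$\begin{aligned}r_{k+1}^2\le\|v-x^*\|^2&=r_k^2-s_k^2+\|v-y\|^2-2\langle x-v,y-x^*\rangle\\&\le r_k^2-(1-\lambda\eta K)s_k^2+\lambda^2\|f(y)-f(x)\|^2-2\lambda(\eta a_k+\eta_kb_k).\end{aligned}$$

By A2, this gives (3.2) at regular indices. At all indices it gives $r_{k+1}^2\le r_k^2+\lambda_0^2s_k^2$.

Next, (3.1), (3.4) and $\lambda\eta K\le1/2$ give

$$s_kr_k-s_k^2\ge\langle x-y,y-x^*\rangle\ge-\lambda_0r_k(r_k+s_k)-\tfrac14s_k^2 .$$

Thus $s_k\lesssim r_k$. So $r_k$ grows by at most a bounded factor at each irregular index, and it does not grow at a regular one. Since $\|x^0-x^*\|\le\|x^0\|+D$, we get $r_k\lesssim1$. □

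We can now count the inaccurate multipliers along the whole infinite run.

**Theorem 3.1** *Assume A1 and A2, and let $C$ be $p$-uniformly convex. For $0<\varepsilon\le1/2$,*

$$\#\{k\ge0\mid|\eta_k-\eta|>\varepsilon\}\lesssim\begin{cases}\varepsilon^{-1}\log(1/\varepsilon),&p=2,\\ \varepsilon^{1-p},&p>2.\end{cases}$$

*Proof* Call $k$ *bad* if $|\eta_k-\eta|>\varepsilon$. Fix a bad index and write $x=x^k$, $y=y^k$. At least one of two cases occurs:

(i) $\eta>\varepsilon$, and then $c(x^*)=0$;

(ii) $\eta_k>\varepsilon$, and then $c(y)\ge\ell_x(y)=0$.

We first bound $r_k$ from below. By (1.2) and (3.1),

$$(\eta_k-\eta)c'(x)=\frac{x-y}{\lambda_k}-\big(f(x)-f(x^*)\big)-\eta\big(c'(x)-c'(x^*)\big).$$

Hence $\varepsilon\|c'(x)\|\lesssim r_k$. In both cases Lemma 2.1(b) gives $m\le\|c'(x)\|+K\max\{r_k,s_k\}$. Multiplying by $\varepsilon$, we obtain

$$r_k\gtrsim\varepsilon. \tag{3.5}$$

We next show that a bad regular index makes progress. Put $\bar y=y$ if $c(y)<0$, and otherwise take $\bar y$ from Lemma 2.1(b). By (3.3) and $s_k\lesssim1$,

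$$\|y-\bar y\|\lesssim s_k^2,\qquad\|x-\bar y\|\lesssim s_k,\qquad r_k^p\lesssim\|\bar y-x^*\|^p+s_k^2 .$$

In case (i), apply Lemma 2.1(c) to $\ell_{x^*}$, with $z=x^*$ and $v=\bar y$. Since $c'$ is bounded on $C$,

$$\|\bar y-x^*\|^p\lesssim-\ell_{x^*}(\bar y)\lesssim a_k+s_k^2 .$$

In case (ii), apply it to $\ell_x$, with $z=\bar y$ and $v=x^*$. This gives $\|\bar y-x^*\|^p\lesssim b_k+s_k^2$. In either case, if $k$ is regular, (3.2) implies

$$\varepsilon r_k^p\lesssim s_k^2+\eta a_k+\eta_kb_k\lesssim r_k^2-r_{k+1}^2. \tag{3.6}$$

The irregular indices are boundedly many, and they divide the other indices into boundedly many blocks. On each block $r_k$ is nonincreasing. Within one block, the decrements $r_k^2-r_{k+1}^2$ at indices with $t<r_k\le2t$ sum to at most $4t^2$. By (3.6), the number of bad indices among them is $\lesssim t^{2-p}/\varepsilon$. By (3.5) and Lemma 3.1, it suffices to sum this bound over powers of two with $\varepsilon\lesssim t\lesssim1$. The sum is the stated bound. □

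**Theorem 3.2** *Under the assumptions of Theorem 3.1, for all $N$ beyond a threshold independent of $f$,*

$$|\hat\eta_N-\eta|\lesssim\begin{cases}\log N/N,&p=2,\\N^{-1/(p-1)},&p>2.\end{cases}$$

*The same bounds hold for $E_N(\mathcal F_1)$ for all $N\ge2$.*

*Proof* Take $\varepsilon$ to be a large constant times the right-hand side. For large $N$, Theorem 3.1 shows that fewer than $N/2$ indices are bad. Every median is then within $\varepsilon$ of $\eta$. Each iteration uses two evaluations, and $\lambda_0=m(1-\rho^2)/(2K)$ works for the whole class. For bounded $N$, use $E_N(\mathcal F_1)\le1/m$. □

**Remark 3.1** It is classical that curvature of $C$ speeds up first-order methods when the gradient stays away from zero [10]; see [8] for uniformly convex sets. This effect is the term $\eta a_k$ in (3.2), and it disappears as $\eta\to0$. Uniformity in $f$ comes from the other term, $\eta_kb_k$: an estimate that is too large also forces progress. Algorithm 1 uses neither $p$ nor $\gamma$.

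## 4 Convergence rate for gradient mappings

For gradients we use the following theorem of Lee, Park and Ryu.

**Lemma 4.1** ([9]) *Let $f\in\mathcal F_2$, $x\in C$ and $n\ge1$. Started at $x$, the method FISTA followed by FISTA-G finds a point $u$ such that*

$$\|u-P_C(u-f(u))\|\le\frac{\|x-x^*\|}{2n^2}$$

*for every solution $x^*$. The number of evaluations and projections is at most an absolute constant times $n$.*

The result is stated in [9] for Euclidean spaces, with a constant independent of the dimension. It applies in $H$ by restriction to the span of $x^*$ and the finitely many vectors that occur in the run.

For $y=P_C(u-f(u))$, the vector $u-f(u)-y$ is normal to $C$ at $y$. It therefore equals $\zeta c'(y)$ for some $\zeta\ge0$ with $\zeta c(y)=0$. Thus Lemma 4.1 supplies a pair $(y,\zeta)$ with

$$\|f(y)+\zeta c'(y)\|\le\|x-x^*\|/n^2. \tag{4.1}$$

**Lemma 4.2** *Let $f\in\mathcal F_2$, and let $x^*$ be a solution with multiplier $\eta$. Let $y\in C$ and $\zeta\ge0$ satisfy $\zeta c(y)=0$. Put $\varrho=\|f(y)+\zeta c'(y)\|$ and $r=\|y-x^*\|$. Then*

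$$|\zeta-\eta|\lesssim\varrho+\sqrt{\varrho r}. \tag{4.2}$$

*If $C$ is $p$-uniformly convex, then also*

$$2m\gamma(\zeta+\eta)r^{p-1}\le\varrho. \tag{4.3}$$

*Proof* We have

$$\varrho r\ge\langle f(y)+\zeta c'(y),y-x^*\rangle=\langle f(y)-f(x^*),y-x^*\rangle-\eta\ell_{x^*}(y)-\zeta\ell_y(x^*).$$

All three terms on the right are nonnegative. A positive multiplier belongs to a boundary point, so Lemma 2.1(c) gives (4.3).

The first term is at least $\|f(y)-f(x^*)\|^2$ by the Baillon–Haddad theorem [1]. The second is at least $\frac{\eta}{2K}\|c'(y)-c'(x^*)\|^2$ by (2.1). Using $\eta\le1/m$, we obtain

$$\|\zeta c'(y)-\eta c'(x^*)\|\le\varrho+\sqrt{\varrho r},\qquad\eta\|c'(y)-c'(x^*)\|\lesssim\sqrt{\varrho r}.$$

If $\zeta\ne\eta$, the point with the larger multiplier lies on $\partial C$, where $\|c'\|\ge m$. Hence

$$m|\zeta-\eta|\le\|\zeta c'(y)-\eta c'(x^*)\|+\min\{\zeta,\eta\}\,\|c'(y)-c'(x^*)\|,$$

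and (4.2) follows. □

**Theorem 4.1** *Assume A1 and let $N\ge2$. Then $E_N(\mathcal F_2)\lesssim1/N$. If $C$ is $p$-uniformly convex, then*

$$E_N(\mathcal F_2)\lesssim\begin{cases}(\log N/N)^2,&p=2,\\N^{-p/(p-1)},&p>2.\end{cases}$$

*Proof* Bounded values of $N$ are covered by Lemma 2.1(a). The first bound follows from (4.1), (4.2) and $r\le D$.

For the others we use restarts, in the manner of [14], followed by a test. Given $0<\varepsilon\le1/2$, put

$$R_i=2^{-i}D,\qquad\varrho_i=2m\gamma\varepsilon R_i^{p-1},\qquad n_i=\big\lceil\sqrt{R_{i-1}/\varrho_i}\,\big\rceil .$$

Let $J\ge1$ be the least index with $R_J\le\varepsilon^{1/p}$. Put $y^0=0$. For $i=1,\dots,J$, obtain $(y^i,\zeta_i)$ from Lemma 4.1 with $x=y^{i-1}$ and $n=n_i$. Return $\zeta_J$ if $\|f(y^J)+\zeta_Jc'(y^J)\|\le\varrho_J$, and return $0$ otherwise.

Suppose that $\eta\ge\varepsilon$. By induction, (4.1) and (4.3) show that the $i$th residual is at most $\varrho_i$ and that $\|y^i-x^*\|\le R_i$. So the test can fail only if $\eta<\varepsilon$, and then the answer $0$ is accurate.

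Suppose that the test succeeds. If $\zeta_J+\eta<\varepsilon$, the error is less than $\varepsilon$. Otherwise (4.3) gives $\|y^J-x^*\|\le R_J$, and (4.2) gives

$$|\zeta_J-\eta|\lesssim\varrho_J+\sqrt{\varrho_JR_J}\lesssim\varepsilon .$$

The number of evaluations is $\lesssim J+\varepsilon^{-1/2}\sum_{i\le J}R_i^{1-p/2}$. This is $\lesssim\varepsilon^{-1/2}\log(1/\varepsilon)$ for $p=2$ and $\lesssim\varepsilon^{-(p-1)/p}$ for $p>2$. Choosing $\varepsilon$ to fit the budget $N$ proves the theorem. □

## 5 Lower bounds

We construct two mappings that agree at every query and have different multipliers. The first step is to keep the solution away from the queries. For this we use the classical chain construction of Nemirovski and Yudin [12, 15].

**Lemma 5.1** *Let $U$ be an infinite-dimensional Hilbert space, $j\in\{1,2\}$, $0<\sigma\le1/2$ and $R>0$. For every deterministic procedure that makes $N$ evaluations of a mapping $F:U\to U$, there is an affine $F$ such that:*

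(a) *$F$ is $4$-Lipschitz and $\sigma^j$-strongly monotone, and it is a gradient if $j=2$;*

(b) *the zero $u^*$ of $F$ has norm $R$, and its distance from every query is at least $R(1-\sigma)^N$.*

*Proof* Put $q=1-\sigma$. For an orthonormal sequence $(v_n)_{n\ge0}$, define

$$Su=\sum_{n\ge0}\langle u,v_n\rangle v_{n+1},\qquad T(u)=u-qSu-R\sqrt{1-q^2}\,v_0 .$$

Take $F=T$ if $j=1$, and $F=(I-qS^*)T=\nabla\frac12\|T\|^2$ if $j=2$. Since $\|S\|\le1$, part (a) holds. The zero is $u^*=R\sqrt{1-q^2}\sum_nq^nv_n$, which has norm $R$.

Fix $v_0$. When the $k$th query $u_k$ is made, choose a unit vector $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and $u_1,\dots,u_k$. At the end, complete the orthonormal sequence with vectors orthogonal to all queries. Then $u_k\perp v_n$ for $n\ge k$. Hence $F(u_k)$ depends only on $u_k$ and $v_0,\dots,v_k$, so each query can be answered when it is made. Finally,

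$$\|u_k-u^*\|^2\ge R^2(1-q^2)\sum_{n\ge N}q^{2n}=R^2q^{2N}.\qquad\square$$

The second step is to alter the multiplier by a change near the hidden solution. For non-gradient mappings, we do this with a planar mapping that turns a tangential displacement into a normal force.

**Lemma 5.2** *There is a monotone Lipschitz mapping $(A,B):\mathbb R^2\to\mathbb R^2$ such that $|A|\le3/2$ everywhere, and $A(0,t)=t$, $B(0,t)=0$ for $|t|\le1$.*

*Proof* Define $\chi$ and $\kappa$ by $\chi(0)=\kappa(0)=0$ and

$$\chi'(t)=\min\{1,(2-|t|)_+\},\qquad\kappa'(t)=\tfrac32\operatorname{sign}(t)\,(1-\chi'(t)).$$

Then $|\chi|\le3/2$, and $\kappa''=\frac32|\chi''|$ almost everywhere. Hence $\Phi(a,t)=\chi(a)\chi(t)+\kappa(a)-\kappa(t)$ is convex in $a$ and concave in $t$. So $(A,B)=(\partial_a\Phi,-\partial_t\Phi)$ is monotone. The other properties follow from

$$A=\chi'(a)\chi(t)+\kappa'(a),\qquad B=-\chi(a)\chi'(t)+\kappa'(t).\qquad\square$$

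**Lemma 5.3** *Assume A1, let $\dim H=\infty$, and fix $z\in\partial C$ with $r_0$ and $\omega$ as in Sect. 2. Uniformly for $j\in\{1,2\}$, $0<R\le r_0/4$ and $0<\sigma\le1/2$,*

$$E_N(\mathcal F_j)\gtrsim\sigma^{j-1}\min\Big\{\frac{\sigma}{\omega(4R)},\ R(1-\sigma)^N\Big\},$$

*where $\sigma/0=\infty$.*

*Proof* Write points of $H$ as $x=z+w+se$ with $w\in W$. On $\|w\|\le4R$ we have $\|h'\|\le4R\,\omega(4R)$ and $|h|\le8R^2\omega(4R)$. Multiply $h$ by a fixed smooth cutoff function of $\|w\|/R$, equal to $1$ on $[0,3]$ and to $0$ on $[7/2,\infty)$. The resulting function $\tilde h$ on $W$ equals $h$ for $\|w\|\le3R$. It satisfies $\|\tilde h'\|\lesssim1$, and $\tilde h'$ has a Lipschitz constant $\Omega\lesssim\omega(4R)\lesssim1$. Put

$$g(x)=s+\tilde h(w),\qquad d=R(1-\sigma)^N,\qquad\theta=\sigma^{j-1}\min\Big\{\frac\sigma{8\Omega},\frac d4\Big\}.$$

For two points $x,y$, let $\Delta$ denote the value at $x$ minus the value at $y$. Suppose that $G(x)=s+k(w)$, where $k'$ is $M$-Lipschitz. Then $\langle G'(x),\Delta x\rangle$ and $\langle G'(y),\Delta x\rangle$ both differ from $\Delta G$ by at most $\frac M2\|\Delta w\|^2$. Consequently, every bounded real function $\alpha$ on $H$ satisfies

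$$\langle\Delta(\alpha G'),\Delta x\rangle\ge\Delta\alpha\,\Delta G-M\sup|\alpha|\,\|\Delta w\|^2. \tag{5.1}$$

We now define mappings $f_0,f_1$ from a mapping $F$ as in Lemma 5.1, with zero $u^*$.

*Case 1: $j=1$.* Choose a unit vector $\tau\in W$, put $U=W\cap\tau^\perp$, and write $w=u+t\tau$. Let $\beta(u)=(\theta-\|u-u^*\|)_+$. For $i\in\{0,1\}$, define

$$f_i(x)=F(u)+\sigma\big(t-i\beta(u)\big)\tau+\theta(A-2)g'(x)+\theta B\tau,$$

where $A$ and $B$ are evaluated at $(g(x)/\theta,t/\theta)$.

Since $\beta$ is $1$-Lipschitz, the first two terms contribute at least

$$\sigma\big(\|\Delta u\|^2+|\Delta t|^2-\|\Delta u\|\,|\Delta t|\big)\ge\tfrac\sigma2\|\Delta w\|^2$$

to $\langle\Delta f_i,\Delta x\rangle$. By (5.1) and Lemma 5.2, the last two contribute at least

$$\theta(\Delta A\,\Delta g+\Delta B\,\Delta t)-\tfrac72\theta\Omega\|\Delta w\|^2\ge-\tfrac7{16}\sigma\|\Delta w\|^2 .$$

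Put $w_i=u^*+i\theta\tau$ and $x_i=\pi(w_i)$. Since $\|w_i\|\le2R$, we have $g(x_i)=0$. At $x_i$ the first two terms of $f_i$ vanish, $A=i$ and $B=0$.

*Case 2: $j=2$.* Put $U=W$ and $u=w$, and let

$$\beta(w)=\theta\big(1-\|w-u^*\|^2/d^2\big)_+^2,\qquad\psi(a)=\min\{a_+,\theta\}.$$

Then $\|\beta'\|\le4\theta/d\le1$, and $\beta'$ is $8\theta/d^2$-Lipschitz. With $G_i(x)=g(x)+i\beta(w)$, define

$$f_i(x)=F(w)+\psi(G_i(x))\,G_i'(x)-2\theta g'(x).$$

Each term is a gradient. Since $\psi$ is nondecreasing, (5.1) gives

$$\langle\Delta f_i,\Delta x\rangle\ge\Big(\sigma^2-3\theta\Omega-\frac{8\theta^2}{d^2}\Big)\|\Delta w\|^2\ge\frac{\sigma^2}8\|\Delta w\|^2 .$$

Put $w_i=u^*$ and $x_i=\pi(w_i)$. At $x_i$ we have $F=0$, $G_i=i\theta$ and $G_i'=g'$.

In both cases we have shown that

$$\langle\Delta f_i,\Delta x\rangle\ge\frac{\sigma^j}{16}\|\Delta w\|^2,\qquad f_i(x_i)=-(2-i)\theta\,g'(x_i). \tag{5.2}$$

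Thus $f_i$ is monotone. By (2.2), $x_i$ is a solution with multiplier $(2-i)\theta/\nu(w_i)$.

This solution is unique. Any two solutions satisfy $\langle\Delta f_i,\Delta x\rangle\le0$, so they have the same $w$ by (5.2). In both cases $\langle f_i,e\rangle\le-\theta/2$ everywhere. Testing (1.1) at each solution against the other then shows that they have the same $s$. Hence each $f_i$ has exactly one multiplier, and the two multipliers differ by at least

$$\frac{2\theta}{1.1\nu_0}-\frac{\theta}{0.9\nu_0}\ge\frac{0.7\,\theta}{\nu_0}. \tag{5.3}$$

The Lipschitz constants of the $f_i$ are $\lesssim1$. In Case 1, this holds because $\theta A$ and $\theta B$ are Lipschitz functions of $(g,t)$ with an absolute constant, $|\theta(A-2)|\lesssim1$, and $g'$ is bounded and $\Omega$-Lipschitz. In Case 2, it holds because $\|G_i'\|\lesssim1$ and $\theta(\Omega+8\theta/d^2)\le1$. By (5.2), also $\|f_i(0)\|\lesssim1$. So there is $L_0$, depending only on $c$ and $z$, with $f_i/L_0\in\mathcal F_j$.

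Now let $\mathcal A$ be an algorithm. The value $f_0(x)$ is determined by $x$ and $F(u)$, without reference to $u^*$. Running $\mathcal A$ on $f_0/L_0$ is therefore a procedure to which Lemma 5.1 applies. For the resulting $F$, every query satisfies $\|u-u^*\|\ge d$, and at such points $f_1=f_0$. Hence $\mathcal A$ returns the same number for $f_0/L_0$ and $f_1/L_0$. By (5.3), one of its two errors is at least $0.35\,\theta/(L_0\nu_0)$. □

**Theorem 5.1** *Assume A1, and let $\dim H=\infty$ and $N\ge2$.*

(a) *Without further assumptions, $E_N(\mathcal F_1)\gtrsim\log N/N$ and $E_N(\mathcal F_2)\gtrsim(\log N/N)^2$.*

(b) *If some boundary point is flat of order $p\in(2,\infty)$, then $E_N(\mathcal F_1)\gtrsim N^{-1/(p-1)}$ and $E_N(\mathcal F_2)\gtrsim N^{-p/(p-1)}$.*

(c) *If some boundary point is flat of order $\infty$, then $E_N(\mathcal F_1)\gtrsim1$ and $E_N(\mathcal F_2)\gtrsim1/N$.*

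*Proof* We apply Lemma 5.3. For (a), take any boundary point, $R=r_0/4$ and $\sigma=\log N/(4N)$. Then $(1-\sigma)^N\ge e^{-2\sigma N}=N^{-1/2}\ge\sigma$, so the lower bound is $\gtrsim\sigma^j$.

For (b) and (c), take $\sigma=1/(2N)$, so that $(1-\sigma)^N\ge1/2$. In (b), let $R=\frac{r_0}4N^{-1/(p-1)}$. Then $\sigma/\omega(4R)\gtrsim N^{-1}R^{2-p}\gtrsim R$, and the lower bound is $\gtrsim N^{1-j}R$. In (c), fix $R$ with $\omega(4R)=0$. □

Theorems 3.2, 4.1 and 5.1, together with Lemma 2.1(a), prove the table in Sect. 1. Example 2.1 supplies a set for each row.

## 6 An obstruction in dimension three

It is known that fixed points of nonexpansive mappings in the plane cannot be located with a bounded number of evaluations; see [16]. We use a search problem of the same kind to show that a fixed budget cannot even decide the alternative of He and Xu. The hypothesis below holds for the second set of Example 2.1 in $\mathbb R^3$.

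**Theorem 6.1** *Assume A1, and suppose that $\partial C$ contains a two-dimensional disc. There is $\eta^\circ>0$ with the following property. Let $N\ge1$ and $\varepsilon>0$, and let a randomized algorithm use at most $N$ evaluations to decide between $\eta=0$ and $\eta=\eta^\circ$. Then it errs with probability at least $1/2-\varepsilon$ on some $f\in\mathcal F_1$ whose solution is unique and has one of these two multipliers. Moreover, $E_N(\mathcal F_1)\ge\eta^\circ/2$ for every $N$.*

*Proof* Let the disc have center $z$, radius $2\theta$ and orthonormal directions $e_1,e_2$. Since $c$ vanishes on the disc, $c'(z)=\nu_0e$ is orthogonal to $e_1$ and $e_2$. The nonnegative function $c-\ell_z$ also vanishes on the disc, so $c'=\nu_0e$ there. Write

$$x=z+ue_1+te_2+se+v,\qquad v\perp e_1,e_2,e.$$

Fix an integer $M>2^N$ and put $d=\theta/M$. For $1\le n\le M$, let $u_n=-\theta+(2n-1)d$ and $I_n=(u_n-d,u_n+d)$. These intervals are disjoint. Put

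$$g_n(u)=\max\{-d,\min\{d,u-u_n\}\},\qquad\beta_n(u)=\theta-M|g_n(u)|.$$

For $i\in\{0,1\}$, define

$$f_{n,i}(x)=g_n(u)e_1+\Big(\frac{t-i\beta_n(u)}{M^2}-s\Big)e_2+(s+t-\theta)e+v .$$

This mapping is $4$-Lipschitz. Since $\Delta g_n\,\Delta u\ge|\Delta g_n|^2$ and $|\Delta\beta_n|\le M|\Delta g_n|$,

$$\langle\Delta f_{n,i},\Delta x\rangle\ge\tfrac12|\Delta g_n|^2+\tfrac1{2M^2}|\Delta t|^2+|\Delta s|^2+\|\Delta v\|^2. \tag{6.1}$$

So $f_{n,i}$ is monotone. At the point $z+u_ne_1+i\theta e_2$ of the disc, its value is $-(1-i)\theta e$. This point is therefore a solution with multiplier $(1-i)\theta/\nu_0$. It is the only solution, by (6.1) and because $g_n$ vanishes only at $u_n$. After division by $L_0=4+\theta+4D$, all these mappings lie in $\mathcal F_1$. Put $\eta^\circ=\theta/(L_0\nu_0)$, which does not depend on $M$.

Fix the random choices of the algorithm. If a query has $u\notin I_n$, then $g_n(u)=\pm d$ and $\beta_n(u)=0$. The answer is then one of two vectors determined by the query alone, and the choice between them does not depend on $i$. All sequences of such answers together generate fewer than $2^N$ query points. Their first coordinates lie in fewer than $2^N$ of the intervals $I_n$.

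For every other $n$, induction on the queries shows that the runs on $f_{n,0}/L_0$ and $f_{n,1}/L_0$ never enter $I_n$ and are identical. Since $M>2^N$, such an $n$ exists, which proves $E_N(\mathcal F_1)\ge\eta^\circ/2$.

For a uniformly chosen pair $(n,i)$, the decision is wrong with probability at least $\frac12(1-2^N/M)$. Averaging over the random choices shows that some fixed pair has at least this error probability. Taking $M$ large completes the proof. □

**Remark 6.1** On the same sets, $E_N(\mathcal F_2)\lesssim1/N$ by Theorem 4.1. The obstruction therefore separates monotone variational inequalities from smooth convex minimization.
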